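\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\col}{\operatorname{col}}

\title{A Short Convergence Proof for Distributed Deep Learning\\ with Stale Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pham and Ahn train a deep neural network on a grid of agents, using consensus averaging across data subsets and fully decoupled backpropagation across layers. They analyze fixed and diminishing step-sizes by two long computations. This paper derives both cases from one inequality with a short elementary proof. Each module of the averaged network is read at the time when a given mini-batch reaches it in the backward pass. The resulting vector, a perturbed iterate in the sense of Mania et al., receives one fresh mini-batch per step. Their theorem on convergence to critical points with diminishing step-sizes follows in full, with a stronger conclusion. Their fixed step-size theorem is false with its printed constants, as we show by examples. We prove it with corrected constants, keeping its hypotheses, its whole step-size range, its form and its leading term.
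\end{abstract}

\section{Introduction}
The training of a deep neural network (DNN) can be shared among computational units by dividing the data or by dividing the layers. Either choice perturbs stochastic gradient descent (SGD). In decentralized data parallelism \cite{Lian17,Koloskova20}, the workers compute gradients at different copies of the weights. In decoupled backpropagation \cite{Huo18,Zhuang22}, each module applies a gradient that is several iterations old. Pham and Ahn \cite{PA} combine the two. They state a bound on the average squared gradient for a fixed step-size (their Theorem 4.5), and convergence to critical points for diminishing step-sizes (their Theorem 4.7). We know of no other analysis of their method.

The usual tool for stale gradients is the perturbed iterate of Mania et al.\ \cite{Mania17}, a virtual sequence to which every gradient is applied without delay. Stich and Karimireddy \cite{Stich20} used it for nonconvex costs. Stich, Mohtashami and Jaggi \cite{Stich21} allowed coordinate-wise delays on one shared vector, with a constant step-size limited by the delay. The elastic consistency framework \cite{Nadiradze21} covers many inconsistent reads, for workers with a common initial point and a common data distribution. For pipelines, Ilin and Richt\'arik \cite{Ilin26} analyze a randomized model in which every block update draws a fresh sample. Ajanthan et al.\ \cite{Ajanthan26} study consensus among pipelines under sparse averaging and homogeneous data. The method of \cite{PA} lies outside these settings, since its workers hold different data, mix over a graph, and apply the blocks of one stochastic gradient at different times.

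This paper gives a direct proof for that method. The perturbed iterate here is the average weight vector, with each module read at its own later time. We bound staleness only for the average, and disagreement only module by module, so the two estimates do not interact. The tools are known: besides the perturbed iterate, we use a squared consensus recursion as in \cite{Koloskova20}, and we absorb the staleness error into the descent term as in \cite{Lian15,Stich20}. The contributions are the following.
\begin{itemize}
\item One inequality, valid for all nonincreasing step-sizes, yields both theorems in a few lines. The proof needs none of the following parts of \cite{PA}: the bounds on increments of the local weights, the triple sums $\Xi$, $\Theta$ and $\Omega$, the second set of error estimates for diminishing step-sizes, and the separate limiting argument for consensus.
\item Expectations are taken only over a fresh mini-batch. The proof in \cite{PA} averages a stale gradient while holding the current weights fixed, although later modules have already been updated with the same mini-batch. Dependence of this kind is discussed in \cite{Leblond18}.
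\item The constants of the fixed step-size theorem are corrected, and explicit examples show that the printed ones fail.
\end{itemize}
Sections 2 and 3 describe the problem and the method. Section 4 states the results, Section 5 compares them with the printed bounds, and Section 6 concludes. The appendices contain the complete proofs, which use no result of \cite{PA}.

\subsection*{Notations}
Vector norms are Euclidean, $\otimes$ is the Kronecker product, and $(c)_+=\max\{c,0\}$. The operator $\col$ stacks vectors into a column. A weight or gradient vector $v$ has $K$ blocks $v^{(1)},\dots,v^{(K)}$, one per module. The $S\times S$ matrix with all entries $1/S$ is denoted by $J$.

\section{Background}
\subsection{DNN training}
Let $\phi(\chi,x)$ be the loss of a network with weights $x\in\mathbb{R}^n$ on a sample $\chi$. For a dataset $\mathcal{D}$ of $N$ samples, the cost to be minimized is
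\[
\Psi(x)=\frac1N\sum_{\chi\in\mathcal{D}}\phi(\chi,x).
\]
As in \cite{PA}, its optimal value $\Psi^*$ is finite. When $\nabla\Psi$ is $\varrho$-Lipschitz, integration along a segment gives
\begin{equation}\label{eq:smooth}
\Psi(x+v)\le\Psi(x)+\langle\nabla\Psi(x),v\rangle+\frac{\varrho}{2}\|v\|^2 .
\end{equation}

\subsection{Communication graph}
Consider a connected undirected graph on $S$ nodes, with Laplacian $L$ and largest degree $\kappa$. Its weighted matrix is $P=I-\alpha L$, where $\alpha>0$ and $\alpha\kappa<1$. This matrix is symmetric and doubly stochastic. The eigenvalues of $L$ lie in $[0,2\kappa]$, and its kernel consists of the constant vectors. Hence the spectral norm $\gamma=\|P-J\|$ is less than $1$.

\section{Distributed training}
This section restates the method of \cite{PA}. Our $x_s$, $y_s$ and $\bar x$ are their $\hat{\mathbf W}_s$, $\tilde{\mathbf W}_s$ and $\tilde{\mathbf W}^{avr}$.

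\subsection{Data parallelism}
The dataset is partitioned into $\mathcal{D}_1,\dots,\mathcal{D}_S$. Put
\[
\Psi_s(x)=\frac1N\sum_{\chi\in\mathcal{D}_s}\phi(\chi,x),\qquad
p_s=\frac{|\mathcal{D}_s|}{N},\qquad \beta=\sum_{s=1}^Sp_s^2\le1 .
\]
Then $\Psi=\sum_s\Psi_s$, and $\beta=1/S$ for subsets of equal size. Data-group $s$ holds weights $x_s(t)$, starting from an arbitrary given $x_s(0)$. At each time $t\ge0$ it draws a mini-batch $\mathcal{B}_s(t)$ of $B$ samples from $\mathcal{D}_s$.

\subsection{Fully decoupled parallel backpropagation}
The mini-batch drawn at time $t$ passes forward through module $k$ at time $t+k-1$. Its gradient is therefore
\[
g_s(t)=\frac{p_s}{B}\sum_{\chi\in\mathcal{B}_s(t)}\nabla\phi(\chi,y_s(t)),
\qquad y_s(t)=\col_k\{x_s^{(k)}(t+k-1)\}.
\]
Set $g_s(t)=0$ for $t<0$. The backward pass returns to module $k$ at time $t+d_k$, where
\[
d_k=2K-k-1,\qquad k-1\le d_k\le D:=2K-2 .
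\]

\subsection{The combined method}
Agent $(s,k)$ stores $x_s^{(k)}$.
\begin{assumption}\label{as:graph}
The agents of each data-group form a line. For each $k$, the agents $(1,k),\dots,(S,k)$ communicate over the graph of Section 2.2.
\end{assumption}
Given deterministic step-sizes $\eta_t>0$, the update is
\begin{equation}\label{eq:update}
x_s^{(k)}(t+1)=\sum_{r=1}^SP_{sr}\Big(x_r^{(k)}(t)-\eta_t\,g_r^{(k)}(t-d_k)\Big).
\end{equation}
Let $\F_t$ be generated by the mini-batches drawn before time $t$. For $j\le t+d_k$, the vector $x_s^{(k)}(j)$ is built from gradients with index less than $t$. By induction on $t$,
\begin{equation}\label{eq:adapted}
x_s^{(k)}(j)\text{ is $\F_t$-measurable whenever }j\le t+d_k .
\end{equation}
In particular, $y_s(t)$ is determined before $\mathcal{B}_s(t)$ is drawn.

\section{Convergence analysis}
We work under Assumptions 4.1--4.3 of \cite{PA}.
\begin{assumption}\label{as:lip}
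For every $\chi\in\mathcal{D}$, the map $\nabla\phi(\chi,\cdot)$ is $\varrho$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:unbiased}
The sampling is unbiased: $\E[g_s(t)\mid\F_t]=\nabla\Psi_s(y_s(t))$ for all $s$ and $t\ge0$.\footnote{In \cite{PA} the conditioning is implicit, and the assumption is written at $x_s(t)$ but applied at stale weights. We write it at the point where the gradient is evaluated, which is what uniform sampling gives. With $\nabla\Psi_s(x_s(t))$ on the right, all results remain true: replace $y_s$ by $x_s$ in Appendix B.}
\end{assumption}
\begin{assumption}\label{as:bound}
For all $\chi\in\mathcal{D}$ and $x\in\mathbb{R}^n$, $\|\nabla\phi(\chi,x)\|\le\sigma$.
\end{assumption}
Define the average weights, the consensus error and three gradients by
\begin{gather*}
\bar x(t)=\frac1S\sum_sx_s(t),\qquad \delta(t)=\col_s\{x_s(t)-\bar x(t)\},\\
a_t=\nabla\Psi(\bar x(t)),\qquad g(t)=\sum_sg_s(t),\qquad h_t=\E[g(t)\mid\F_t].
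\end{gather*}
Let $\delta^{(k)}(t)$ be the part of $\delta(t)$ in module $k$, and let $\Psi^{(0)}=\Psi(\bar x(0))$. By the assumptions, $\nabla\Psi_s$ is $p_s\varrho$-Lipschitz, $\|g_s(t)\|\le p_s\sigma$, and $\nabla\Psi$, $g(t)$ and $h_t$ have norm at most $\sigma$.

\begin{lemma}\label{lm:consensus}
Let Assumptions \ref{as:graph} and \ref{as:bound} hold, and let $(\eta_t)$ be nonincreasing. On every sample path, for $t\ge0$ and $T\ge1$,
\begin{align}
\|\delta(t+1)\|&\le\gamma\|\delta(t)\|+\gamma\sigma\sqrt{K\beta}\,\eta_t,\label{eq:onestep}\\
\sum_{k=1}^K\sum_{t=0}^{T+d_k}\|\delta^{(k)}(t)\|^2&\le\frac{\|\delta(0)\|^2}{1-\gamma}+\frac{\beta\sigma^2\gamma^2}{(1-\gamma)^2}\sum_{t<T}\eta_t^2 .\label{eq:energy}
\end{align}
\end{lemma}
\begin{proof}Given in Appendix A.\end{proof}

The next lemma is the inequality behind both theorems. Its constants are
\[
M_1=\frac{2\varrho^2\beta\|\delta(0)\|^2}{1-\gamma},\qquad
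\mu=\frac{\varrho}{S}+\frac{4\varrho^2D^2}{S^2}\eta_0,\qquad
\nu=\frac{2\varrho^2\beta^2\sigma^2\gamma^2}{(1-\gamma)^2}\eta_0 .
\]
\begin{lemma}\label{lm:descent}
Let Assumptions \ref{as:graph} and \ref{as:lip}--\ref{as:bound} hold, and let $(\eta_t)$ be nonincreasing. For $T\ge1$,
\begin{equation}\label{eq:main}
\begin{split}
\sum_{t<T}\eta_t\,\E\Big[\|a_t\|^2+\tfrac12\|h_t\|^2\Big]\le{}&2S(\Psi^{(0)}-\Psi^*)+\eta_0M_1+2D\sigma^2(\eta_0-\eta_{T+D})\\
&+\sum_{t<T}\eta_t^2\big(\mu\,\E\|g(t)\|^2+\nu\big).
\end{split}
\end{equation}
\end{lemma}
\begin{proof}Given in Appendix B.\end{proof}

\subsection{Fixed step-size}
Let $V$ be any number with $\E\|g(t)-h_t\|^2\le V$ for all $t$. The value $V=\sigma^2$ is always valid, so this is not a new assumption. If the data-groups sample independently and uniformly, with or without replacement, the variance formula for a sample mean allows $V=\beta\sigma^2/B$.

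\begin{theorem}\label{th:fixed}
Let Assumptions \ref{as:graph} and \ref{as:lip}--\ref{as:bound} hold, and let $\eta_t=\eta$ for any $\eta>0$. For $t\ge0$ and $T\ge1$,
\begin{align}
\|\delta(t+1)\|&\le\gamma^{t+1}\|\delta(0)\|+\sigma\sqrt{K\beta}\,\frac{\gamma\eta}{1-\gamma},\label{eq:fixed1}\\
\frac1T\sum_{t<T}\E\|\nabla\Psi(\bar x(t))\|^2&\le\frac{2S(\Psi^{(0)}-\Psi^*)}{\eta T}+\frac{M_1}{T}+M_2\eta,\label{eq:fixed2}
\end{align}
where $M_2=\mu V+\nu+\sigma^2\big(\mu-\frac1{2\eta}\big)_+$.
\end{theorem}
\begin{proof}Given in Appendix C.\end{proof}

The theorem covers the range $\eta\le S/\varrho$ of \cite{PA}, on which $M_2$ is bounded uniformly in $\eta$. The last term of $M_2$ vanishes when $\eta\le S/(6K\varrho)$, because then $\mu\eta\le\frac1{6K}+\frac49(1-\frac1K)<\frac12$. Taking $\eta$ proportional to $T^{-1/2}$ gives the rate $O(T^{-1/2})$.

\subsection{Diminishing step-size}
The following is Assumption 4.6 of \cite{PA}, without strict decrease and without the bound $\eta_t\le S/\varrho$.
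\begin{assumption}\label{as:steps}
The step-sizes are nonincreasing, $\sum_t\eta_t=\infty$, and $M_0:=\sum_t\eta_t^2<\infty$.
\end{assumption}
\begin{theorem}\label{th:dim}
Let Assumptions \ref{as:graph}, \ref{as:lip}--\ref{as:bound} and \ref{as:steps} hold. Then $\|\delta(t)\|\to0$ on every sample path. Draw $\tau\in\{0,\dots,T-1\}$ independently of the run, with probabilities proportional to $\eta_0,\dots,\eta_{T-1}$. Then
\begin{equation}\label{eq:dim}
\E\|\nabla\Psi(\bar x(\tau))\|^2\le
\frac{2S(\Psi^{(0)}-\Psi^*)+\eta_0(M_1+2D\sigma^2)+(\mu\sigma^2+\nu)M_0}{\sum_{t<T}\eta_t}.
\end{equation}
In particular, $\E[\nabla\Psi(\bar x(\tau))]\to0$ as $T\to\infty$.
\end{theorem}
\begin{proof}Given in Appendix D.\end{proof}

\section{Comparison and examples}
The proofs do not depend on this section. Theorem \ref{th:dim} contains Theorem 4.7 of \cite{PA}. Theorem 4.5 of \cite{PA} asserts, for $\eta\le S/\varrho$, the bound \eqref{eq:fixed1} without the factor $\sigma\sqrt{K\beta}$, and the bound \eqref{eq:fixed2} with the constants
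\begin{align*}
M_1'&=A\Big(\frac{\gamma^2}{1-\gamma^2}\|\delta(0)\|^2+\frac{\gamma\eta}{1-\gamma}\|\delta(0)\|\Big),\qquad A=(24K^3+1)(S+\varrho\eta)\varrho^2,\\
M_2'&=\frac{\varrho K\sigma^2}{BS^2}+(\eta S+\varrho\eta^2)\frac{6K^3\varrho^2\sigma^2}{BS^4}+A\Big(\frac{\gamma}{1-\gamma}\Big)^2\eta^2 .
\end{align*}
Its derivation starts from $\|g_s^{(k)}(t)\|^2\le\sigma^2/(BS^2)$. This is false in general, since averaging equal gradients does not shrink them. Our constants can exceed the printed ones in four ways, and each answers a counterexample.
\begin{enumerate}
\item \emph{Network terms.} The factor $\sigma\sqrt{K\beta}$ appears in \eqref{eq:fixed1}. Our $\nu$ is at most the third term of $M_2'$ once $\eta^2$ there is replaced by $K\beta\sigma^2\eta$ (Example \ref{ex:network}).
\item \emph{Initial disagreement.} We have $M_1\le M_1'$ once $\gamma^2/(1-\gamma^2)$ is replaced by $1/(1-\gamma^2)$ (Example \ref{ex:initial}).
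\item \emph{Large step-sizes.} The last term of $M_2$, which is zero for $\eta\le S/(6K\varrho)$, has no printed counterpart (Example \ref{ex:delay}).
\item \emph{Sampling.} For equal subsets and independent uniform sampling, $V=\sigma^2/(BS)$. Then $\mu V$ is at most the sum of the first two terms of $M_2'$, because $16(K-1)^2\le6K^3$. Unbiasedness alone gives no factor $1/B$ (Example \ref{ex:sampling}).
\end{enumerate}
We do not claim that the corrected constants are optimal.

In all the examples, $S=2$ and $|\mathcal{D}_1|=|\mathcal{D}_2|=2B$, and $\gamma=|1-2\alpha|$. The losses depend on one scalar weight $x$ of the first module. Let $f$ be the Huber function, given by $f(0)=0$ and $f'(x)=\max\{-1,\min\{x,1\}\}$. Each example satisfies the hypotheses of Theorem 4.5 of \cite{PA} with $\varrho=1$.

\begin{example}\label{ex:network}
Let $K=1$, $\alpha=1/4$ and $\eta=10^{-3}$. Give the samples of $\mathcal{D}_1$ the loss $-2x$, and those of $\mathcal{D}_2$ the loss $2x+f(x)$. Then $\sigma=3$ and $\Psi=f/2$. Start at $(x_1,x_2)=(2\eta,0)$. The gradient step leads to $(3\eta,-\eta)$, and mixing returns to $(2\eta,0)$. Thus $\|\delta(t)\|=\sqrt2\,\eta$ for all $t$, whereas the printed consensus bound tends to $\eta$. The left side of \eqref{eq:fixed2} equals $\eta^2/4$. As $B,T\to\infty$, the printed right side tends to $25(2+\eta)\eta^3$, which is smaller. This is the known bias of decentralized gradient descent with a fixed step-size \cite{Yuan16}.
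\end{example}

\begin{example}\label{ex:initial}
Keep these losses and $K=1$. Take $\alpha=1/2$ and $\eta=1$, and start at $(-1,1)$. Then $\Psi^{(0)}=\Psi^*$, $M_1'=0$ and $\bar x(1)=-1/4$. For $T=2$ the left side of \eqref{eq:fixed2} is $1/128$, and the printed right side is $O(1/B)$.
\end{example}

\begin{example}\label{ex:delay}
Let $K=2$, $\alpha=1/2$ and $\eta=2$. Give every sample the loss $f$, so that $\sigma=1$, and start both copies at $1$. They stay equal, with $x(0)=x(1)=x(2)=1$ and $x(t+1)=x(t)-f'(x(t-2))$ for $t\ge2$. From $t=2$ on, the sequence repeats the cycle
\[
1,\ 0,\ -1,\ -2,\ -2,\ -1,\ 0,\ 1,\ 2,\ 2 .
\]
The left side of \eqref{eq:fixed2} tends to $4/5$. The printed right side tends to $49/B$, which is smaller for $B\ge62$.
\end{example}

\begin{example}\label{ex:sampling}
Let $K=1$, $\alpha=1/2$ and $\eta=1$, and start both copies at $0$. In each subset, give half of the samples the loss $f(x)+x$ and the other half $f(x)-x$, so that $\sigma=2$. At each time, one fresh fair coin selects the half used by both data-groups. This sampling is unbiased, and $\bar x(1)=\pm1/2$. For $T=2$ the left side of \eqref{eq:fixed2} is $1/8$, and the printed right side is $O(1/B)$.
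\end{example}

\section{Conclusion}
When module $k$ is read $d_k$ iterations ahead, the averaged iteration of Pham and Ahn becomes an SGD step with a perturbed gradient. One consensus recursion and one sum over the last $2K-2$ mini-batches control the perturbation. The resulting inequality proves their diminishing step-size theorem and a corrected version of their fixed step-size theorem.

\begin{thebibliography}{99}
\bibitem{Ajanthan26} T. Ajanthan, S. Ramasinghe, G. Avraham, H. Mohaghegh Dolatabadi, C. P. Hewa Koneputugodage, V. Shevchenko, Y. Zuo and A. Long. AsyncMesh: Fully asynchronous optimization for data and pipeline parallelism. arXiv:2601.22442, 2026.
\bibitem{BT00} D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. \emph{SIAM J. Optim.}, 10(3):627--642, 2000.
\bibitem{Huo18} Z. Huo, B. Gu, Q. Yang and H. Huang. Decoupled parallel backpropagation with convergence guarantee. \emph{ICML}, 2018.
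\bibitem{Ilin26} I. Ilin and P. Richt\'arik. Demystifying pipeline parallelism: First theory for PipeDream. arXiv:2606.03498, 2026.
\bibitem{Koloskova20} A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi and S. U. Stich. A unified theory of decentralized SGD with changing topology and local updates. \emph{ICML}, 2020.
\bibitem{Leblond18} R. Leblond, F. Pedregosa and S. Lacoste-Julien. Improved asynchronous parallel optimization analysis for stochastic incremental methods. \emph{JMLR}, 19, 2018.
\bibitem{Lian15} X. Lian, Y. Huang, Y. Li and J. Liu. Asynchronous parallel stochastic gradient for nonconvex optimization. \emph{NeurIPS}, 2015.
\bibitem{Lian17} X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang and J. Liu. Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent. \emph{NeurIPS}, 2017.
\bibitem{Liu22} J. Liu and Y. Yuan. On almost sure convergence rates of stochastic gradient methods. \emph{COLT}, 2022.
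\bibitem{Mania17} H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. \emph{SIAM J. Optim.}, 27(4), 2017.
\bibitem{Nadiradze21} G. Nadiradze, I. Markov, B. Chatterjee, V. Kungurtsev and D. Alistarh. Elastic consistency: A practical consistency model for distributed stochastic gradient descent. \emph{AAAI}, 2021. arXiv:2001.05918.
\bibitem{PA} V. H. Pham and H.-S. Ahn. Distributed deep learning using stochastic gradient staleness. arXiv:2509.05679, 2025.
\bibitem{Stich20} S. U. Stich and S. P. Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates. \emph{JMLR}, 21, 2020. arXiv:1909.05350.
\bibitem{Stich21} S. U. Stich, A. Mohtashami and M. Jaggi. Critical parameters for scalable distributed learning with large batches and asynchronous updates. \emph{AISTATS}, 2021. arXiv:2103.02351.
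\bibitem{Yuan16} K. Yuan, Q. Ling and W. Yin. On the convergence of decentralized gradient descent. \emph{SIAM J. Optim.}, 26(3), 2016.
\bibitem{Zhuang22} H. Zhuang, Y. Wang, Q. Liu, S. Zhang and Z. Lin. Fully decoupled neural network learning using delayed gradients. arXiv:1906.09108, 2019.
\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{lm:consensus}}
Let $G_k(j)=\col_s\{g_s^{(k)}(j)\}$. Then $\sum_k\|G_k(j)\|^2=\sum_s\|g_s(j)\|^2\le\beta\sigma^2$. Since $(I-J)P=P-J=(P-J)(I-J)$, the update \eqref{eq:update} gives
\[
\delta^{(k)}(t+1)=\big((P-J)\otimes I\big)\big(\delta^{(k)}(t)-\eta_tG_k(t-d_k)\big).
\]
Stacking over $k$ and taking norms proves \eqref{eq:onestep}. For a single $k$, the convexity bound $(\gamma b+\gamma c)^2\le\gamma b^2+\gamma^2c^2/(1-\gamma)$ gives
\[
\|\delta^{(k)}(t+1)\|^2\le\gamma\|\delta^{(k)}(t)\|^2+\frac{\gamma^2\eta_t^2}{1-\gamma}\|G_k(t-d_k)\|^2 .
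\]
Sum over $0\le t<T+d_k$ and use $\eta_{j+d_k}\le\eta_j$:
\[
(1-\gamma)\sum_{t=0}^{T+d_k}\|\delta^{(k)}(t)\|^2\le\|\delta^{(k)}(0)\|^2+\frac{\gamma^2}{1-\gamma}\sum_{j=0}^{T-1}\eta_j^2\|G_k(j)\|^2 .
\]
Summing over $k$ proves \eqref{eq:energy}.\qed

\section{Proof of Lemma \ref{lm:descent}}
\paragraph{Shifting the clocks.}
Averaging \eqref{eq:update} over $s$ gives
\begin{equation}\label{eq:average}
\bar x^{(k)}(t+1)=\bar x^{(k)}(t)-\frac{\eta_t}{S}\,g^{(k)}(t-d_k).
\end{equation}
Define $z(t)=\col_k\{\bar x^{(k)}(t+d_k)\}$ and $u_t=\nabla\Psi(z(t))$. Both are $\F_t$-measurable by \eqref{eq:adapted}, and
\begin{equation}\label{eq:z}
z(0)=\bar x(0),\qquad z^{(k)}(t+1)=z^{(k)}(t)-\frac{\eta_{t+d_k}}{S}\,g^{(k)}(t).
\end{equation}

\paragraph{Comparing the gradients.}
Let $\bar y(t)=\frac1S\sum_sy_s(t)$. The $k$-th blocks of $z(t)$ and $\bar y(t)$ both have the form $\bar x^{(k)}(t+m)$ with $0\le m\le d_k$. By \eqref{eq:average}, such a block differs from $\bar x^{(k)}(t)$ by at most $D$ terms $\eta_{j+d_k}g^{(k)}(j)/S$, with distinct $j\in[t-D,t-1]$. Apply the Cauchy--Schwarz inequality, use $\eta_{j+d_k}\le\eta_j$, and sum over $k$:
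\[
\max\big\{\|z(t)-\bar x(t)\|^2,\ \|\bar y(t)-\bar x(t)\|^2\big\}\le b_t:=\frac{D}{S^2}\sum_{j=(t-D)_+}^{t-1}\eta_j^2\|g(j)\|^2 .
\]
Put $e_t=\sum_s\|y_s(t)-\bar y(t)\|^2=\sum_k\|\delta^{(k)}(t+k-1)\|^2$. Since $h_t=\sum_s\nabla\Psi_s(y_s(t))$,
\[
\|u_t-a_t\|\le\varrho\sqrt{b_t},\qquad
\|h_t-a_t\|\le\varrho\sum_sp_s\|y_s(t)-\bar x(t)\|\le\varrho\big(\sqrt{b_t}+\sqrt{\beta e_t}\big).
\]
With $2\langle u_t-a_t,h_t\rangle\ge-2\|u_t-a_t\|^2-\frac12\|h_t\|^2$, these bounds give
\begin{equation}\label{eq:inner}
\begin{split}
2\langle u_t,h_t\rangle&=\|a_t\|^2+\|h_t\|^2-\|h_t-a_t\|^2+2\langle u_t-a_t,h_t\rangle\\
&\ge\|a_t\|^2+\tfrac12\|h_t\|^2-\varrho^2(4b_t+2\beta e_t).
\end{split}
\end{equation}

\paragraph{Descent.}
Apply \eqref{eq:smooth} to the step \eqref{eq:z} and condition on $\F_t$:
\[
\E[\Psi(z(t+1))\mid\F_t]\le\Psi(z(t))-\frac1S\sum_k\eta_{t+d_k}\langle u_t^{(k)},h_t^{(k)}\rangle+\frac{\varrho\eta_t^2}{2S^2}\E[\|g(t)\|^2\mid\F_t].
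\]
Replacing every $\eta_{t+d_k}$ by $\eta_t$ changes the sum over $k$ by at most $(\eta_t-\eta_{t+D})\|u_t\|\|h_t\|\le(\eta_t-\eta_{t+D})\sigma^2$. Multiply by $2S$, insert \eqref{eq:inner}, use $\eta_t\le\eta_0$, and take expectations:
\[
\begin{split}
\eta_t\,\E\Big[\|a_t\|^2+\tfrac12\|h_t\|^2\Big]\le{}&2S\,\E\big[\Psi(z(t))-\Psi(z(t+1))\big]+2\sigma^2(\eta_t-\eta_{t+D})\\
&+\frac{\varrho\eta_t^2}{S}\E\|g(t)\|^2+\eta_0\varrho^2\,\E[4b_t+2\beta e_t].
\end{split}
\]
Now sum over $t<T$. The first two terms telescope to at most $2S(\Psi^{(0)}-\Psi^*)+2D\sigma^2(\eta_0-\eta_{T+D})$. Each index $j$ occurs in at most $D$ of the $b_t$, so $\sum_{t<T}b_t\le(D/S)^2\sum_{t<T}\eta_t^2\|g(t)\|^2$. Finally, $\sum_{t<T}e_t$ is at most the left side of \eqref{eq:energy}. Substituting these three bounds gives \eqref{eq:main}.\qed

\section{Proof of Theorem \ref{th:fixed}}
Iterating \eqref{eq:onestep} gives \eqref{eq:fixed1}. Since $\E\|g(t)\|^2\le\E\|h_t\|^2+V$ and $\|h_t\|\le\sigma$,
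\[
\eta\big(\mu\,\E\|g(t)\|^2+\nu\big)-\tfrac12\E\|h_t\|^2\le\eta(\mu V+\nu)+\sigma^2\big(\mu\eta-\tfrac12\big)_+=M_2\eta .
\]
In \eqref{eq:main} we have $\eta_0-\eta_{T+D}=0$, and division by $\eta T$ gives \eqref{eq:fixed2}.\qed

\section{Proof of Theorem \ref{th:dim}}
Letting $T\to\infty$ in \eqref{eq:energy} shows that $\sum_t\|\delta(t)\|^2<\infty$, so $\delta(t)\to0$. By \eqref{eq:main} and $\|g(t)\|\le\sigma$, the sum $\sum_{t<T}\eta_t\E\|a_t\|^2$ is at most the numerator in \eqref{eq:dim}. Dividing by $\sum_{t<T}\eta_t$ proves \eqref{eq:dim}. This denominator tends to infinity, and $\|\E a_\tau\|^2\le\E\|a_\tau\|^2$, so $\E a_\tau\to0$.\qed

\begin{remark}
The limit in \cite{PA} is written as $\tau\to\infty$, and its proof takes $T\to\infty$ as above. The limit along deterministic times also holds, by a classical type of argument \cite{BT00,Liu22}. Let $r_t=\|a_t\|$ and $c=\varrho\sigma\sqrt K/S$. By \eqref{eq:average}, $|r_{t+1}-r_t|\le c\eta_t$, so
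\[
|r_{t+1}^3-r_t^3|\le3c\eta_t(r_t+c\eta_t)^2\le6c\eta_tr_t^2+6c^3\eta_t^3 .
\]
We have shown that $\E\sum_t\eta_tr_t^2<\infty$. Hence the right side is almost surely summable, and $r_t$ converges. Its limit is $0$ because $\sum_t\eta_t=\infty$. Since $r_t\le\sigma$, it follows that $\nabla\Psi(\bar x(t))\to0$ almost surely and in mean square.
\end{remark}

\end{document}
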